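\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\un}{\underline{n}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\avg}{avg}
\DeclareMathOperator{\diag}{diag}

\title{A Short Proof of a Corrected NormSim Guarantee\\ for Multimodal Contrastive Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deciding which image--text pairs to keep is a central step in CLIP pretraining. Wang et al.\ support their selection score $\text{NormSim}_2$ with a theorem that bounds the excess test loss of a linear model by three terms: (1) sampling noise, (2) the mismatch between the target and its proxy, and (3) the error of the teacher. As printed, that theorem is false, and we give a one-dimensional counterexample. We prove a corrected theorem in the same model, with explicit constants. The proof takes about a page and rests on a single operator-norm estimate. It recovers the printed bound, apart from a lost factor $\sqrt2$, in the case that the original argument takes for granted. Examples show that each correction is needed.
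\end{abstract}

\section{Introduction}

Web-scale image--text data is usually filtered before training, often by a pretrained teacher model. The $\text{NormSim}_2$ rule of Wang et al.~\cite{normsim} keeps the samples whose teacher embeddings best match the second moments of a target task. Their main theoretical result, Theorem~A.2 of \cite{normsim}, compares the selected subset with the best subset in hindsight.

Earlier theory runs in two directions. The first describes what linear contrastive training learns. Nakada et al.~\cite{nakada} showed that it computes a truncated singular value decomposition (SVD) of the empirical cross-covariance. The second applies this description to data selection. Joshi et al.~\cite{joshi} study subsets that preserve the cross-covariance. Pareek et al.~\cite{pareek} bound the subspace error after teacher-based filtering, using operator-norm concentration and subspace perturbation bounds.

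The closest work is \cite{normsim} itself and its precursor \cite{vas}, which contain the only argument for the theorem that we know. It expands the cross-covariance into five matrices, estimates the noise matrices in nuclear norm, and appeals to Bernstein's inequality for weakly dependent variables. It also takes two things for granted. A noise bound for a fixed subset is applied to subsets chosen after seeing the noise, and the teacher's error on the comparison subset is discarded.

\medskip\noindent\textbf{Our Contributions.}
We do not prove the printed statement, because it is false. We prove the following instead.
\begin{itemize}
\item \textbf{A corrected theorem with a short proof} (Theorem~\ref{thm:main}). The test loss is an average of bilinear forms at unit vectors, so only the operator norm of the noise matters. In that norm, SVD truncation costs a factor of two, and one scalar Chernoff argument controls the noise. We need no nuclear-norm concentration, no inequality for dependent variables, and no spectral gap.
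\item \textbf{Necessity of the corrections} (Section~\ref{sec:counter}). The printed bound fails even with an exact teacher, and no change of constants repairs it.
\end{itemize}
The ingredients are not new. The SVD description is from \cite{nakada}, the factor of two is folklore (see \cite{du} for more general results), and the net argument is standard \cite{vershynin}. Identity~\eqref{eq:split} is a form of the decomposition used in \cite{normsim}.

\section{Problem Setup}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_*$ for the nuclear norm, and $\ip{X}{Y}=\operatorname{Tr}(X^\top Y)$. The average over samples $i\in A$ is $\avg_A$.

\paragraph{Training data.}
The pool consists of $N$ pairs
\[
x_i^v=G_v^*z_i^v+\xi_i^v,\qquad x_i^l=G_l^*z_i^l+\xi_i^l ,
\]
where $G_v^*,G_l^*\in\R^{d\times r}$ have orthonormal columns. The latent pairs $(z_i^v,z_i^l)$ are independent and centered, with $\|z_i^v\|=\|z_i^l\|=1$. The noise vectors are i.i.d.\ $N(0,I_d)$ and independent of the latents. In \cite{normsim} the latent pairs are also identically distributed with diagonal cross-covariance, which we will not need. Put
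\[
\Sigma_A=\avg_A z^v(z^l)^\top,\qquad \alpha_A=1-\avg_A\ip{z^v}{z^l}.
\]

\paragraph{Test data.}
Target pairs follow the same model, with a latent law of their own. Let $T=\E\,z^v(z^l)^\top$ under that law, and let $\bar T$ be the learner's proxy for $T$. These are $\Sigma_{\rm target}$ and $\bar\Sigma_{\rm target}$ in \cite{normsim}. The proxy used there averages outer products of unit vectors, so $\|\bar T\|\le1$.

\paragraph{Model and training.}
Encoders $G_v,G_l\in\R^{d\times r}$ act only through $W=G_vG_l^\top$, an arbitrary $d\times d$ matrix of rank at most $r$. Fix $\rho>0$. Training on a set $A$ of size $m\ge2$ returns a minimizer $W_A$ of
\begin{equation}\label{eq:train}
\frac{1}{m(m-1)}\sum_{i,j\in A}(x_i^v)^\top W(x_j^l-x_i^l)+\frac\rho2\,\frac{m}{m-1}\|W\|_F^2 .
\end{equation}

\paragraph{Goal and metric.}
The test loss is $\cL(A)=\E\,(x^v)^\top W_A(\tilde x^l-x^l)$, where $x$ and $\tilde x$ are independent target pairs. Let $\cF$ be a nonrandom family of candidate index sets, each of size at least two. The setting of \cite{normsim} is the family of all such sets. Let $H\in\cF$ minimize $\cL$, and let $B\in\cF$ maximize $\ip{T}{\Sigma_B}$, so that $\Sigma_B$ is their $\Sigma_{\rm best}$. We want to bound
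\[
\Delta(S)=\cL(S)-\cL(H).
\]

\section{Data Filtering Strategy}

A teacher $\bar G_v,\bar G_l\in\R^{d\times r}$ provides one of two estimates of $\Sigma_A$, each with its own error:
\begin{align*}
\text{vision+language:}\quad&\bar\Sigma_A=\avg_A\bar G_v^\top x^v(x^l)^\top\bar G_l,
&\epsilon_{v*l}^A&=\|\bar\Sigma_A-\Sigma_A\|_*,\\
\text{vision only:}\quad&\bar\Sigma_A=\avg_A\bar G_v^\top x^v(x^v)^\top\bar G_v,
&\epsilon_v^A&=\|\bar\Sigma_A-\avg_Az^v(z^v)^\top\|_* .
\end{align*}
The rule selects a candidate $S$ of size $n$ with the largest \emph{teacher score} $\ip{\bar T}{\bar\Sigma_S}$. Write $\epsilon^n$ for the largest error over all $n$-subsets of the pool. Averaging over the $n$-subsets of $A$ gives $\epsilon^A\le\epsilon^n$ whenever $|A|\ge n$.

Put $L=\log(dn)$ and treat $\rho$ as a constant. Theorem~A.2 of \cite{normsim} asserts that if $|H|\ge\un$, then with probability at least $1-1/(dn)$,
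\begin{equation}\label{eq:printed}
\rho\Delta(S)\le O\Big(\sqrt{\tfrac{dL}{n}}+\sqrt{\tfrac{dL}{\un}}\Big)
+\|\bar T-T\|\,\|\Sigma_S-\Sigma_B\|_*
+\begin{cases}\epsilon_{v*l}^S&\text{(vision+language)},\\
\epsilon_v^S+\sqrt{\alpha_S}&\text{(vision only)}.\end{cases}
\end{equation}

\section{Theoretical Results}

\subsection{Generalization Guarantees}

For $\delta\in(0,1)$ and $1\le m\le N$, define
\[
h_m^2=\frac{5d+\log(8/\delta)}{m}+\min\Big\{\frac{\log|\cF|}{m},\ \log\frac{2eN}{m}\Big\},
\qquad \nu_m=16h_m+24h_m^2 .
\]
Both decrease with $m$. We first show that the test loss is nearly linear in $\Sigma_A$.

\begin{lemma}[Test loss of a subset]\label{lem:loss}
With probability at least $1-\delta$, every $A\in\cF$ satisfies
\[
\big|\rho\cL(A)+\ip{T}{\Sigma_A}\big|\le\nu_{|A|}.
\]
\end{lemma}

The remaining error comes from selection. Set
\[
e(A)=\begin{cases}\epsilon_{v*l}^A&\text{(vision+language)},\\
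\epsilon_v^A+\sqrt{2\alpha_A}&\text{(vision only)},\end{cases}
\qquad\quad \gamma=\ip{\bar T}{\Sigma_B-\bar\Sigma_S}.
\]

\begin{theorem}[Main, corrected]\label{thm:main}
With probability at least $1-\delta$, for every $S\in\cF$ and every $1\le\un\le|H|$,
\[
\rho\Delta(S)\le\nu_{|S|}+\nu_{\un}+\|\bar T-T\|\,\|\Sigma_S-\Sigma_B\|_*+\|\bar T\|\,e(S)+\gamma .
\]
If the teacher score of $S$ is at least that of $B$, then $\gamma\le\|\bar T\|\,e(B)$.
\end{theorem}

The condition on the scores holds if $S$ maximizes the teacher score over $\cF$. It also holds if $S$ consists of the $n$ top-scoring samples and $|B|\ge n$.

\paragraph{Recovering the printed bound.}
Take $\delta=1/(dn)$ and $\|\bar T\|\le1$. The argument of \cite{normsim} treats $S$ and $H$ as fixed, which corresponds to $|\cF|\le2$. More generally, suppose that $\log|\cF|=O(dL)$. Then $\nu_m=O(\sqrt{dL/m})$ for $m\ge dL$, which is the printed rate throughout the range where that rate is at most a constant. Appendix~\ref{app:small} treats smaller sets.

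That argument also asserts $\gamma\le0$. Granting this, Theorem~\ref{thm:main} gives \eqref{eq:printed} exactly for vision+language, and with $\sqrt{2\alpha_S}$ for vision only. (The factor $2$ appears in \cite{normsim} until the last line of the computation.) Without granting it, $\gamma$ is still harmless when $S$ outscores $B$, $|B|\ge n$ and $\|\bar T\|\le\frac12$. The vision+language teacher terms then total at most $\epsilon_{v*l}^n$.

\paragraph{A case covering the top-$n$ rule.}
Suppose that each latent pair has the same law as its negative, and that the teacher scores a copy of the pool with independent noise. The proof below allows $\bar\Sigma_A$ to be computed on this copy. For each sample, condition on its latents and its copy up to a common sign. Scores are even functions, so this fixes the top-$n$ set $S$ and the $n$-subset $B$ with the best latent score. The latents remain independent and centered. Hence the theorem applies with $\cF=\{S,B\}$, and compares $S$ with $B$ at the printed noise rate.

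\subsection{Detailed Proofs}

We use three textbook facts.
\begin{enumerate}
\item[(F1)] \emph{Eckart--Young--Mirsky} \cite{golub}. A matrix of rank at most $r$ that is nearest to $C$ in Frobenius norm is a truncated SVD of $C$, and is also nearest in operator norm.
\item[(F2)] \emph{Nets} \cite{vershynin}. There is a set $\cN$ of at most $9^d$ unit vectors in $\R^d$ such that $\|X\|\le2\max_{a,b\in\cN}a^\top Xb$ for every $X\in\R^{d\times d}$.
\item[(F3)] \emph{Hoeffding's lemma} \cite{blm}. If $\E p=0$ and $|p|\le1$, then $\E e^{\lambda p}\le e^{\lambda^2/2}$ for all real $\lambda$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{lem:loss}]
Fix $A$ of size $m$, and let
\[
C_A=\avg_Ax^v(x^l)^\top-(\avg_Ax^v)(\avg_Ax^l)^\top,\qquad M_A=G_v^*\Sigma_A(G_l^*)^\top .
\]

\emph{Step 1: reduce to one operator norm.}
The objective \eqref{eq:train} equals
\[
\frac{m}{2\rho(m-1)}\big(\|\rho W-C_A\|_F^2-\|C_A\|_F^2\big).
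\]
Since $M_A$ has rank at most $r$, (F1) gives $\|\rho W_A-C_A\|\le\|M_A-C_A\|$. The target latents and noise are centered and independent, so $\cL(A)=-\E\,(G_v^*z^v)^\top W_A(G_l^*z^l)$. Both vectors here have unit length, whence
\begin{equation}\label{eq:reduce}
\big|\rho\cL(A)+\ip{T}{\Sigma_A}\big|
=\big|\E\,(G_v^*z^v)^\top(\rho W_A-M_A)(G_l^*z^l)\big|\le2\|C_A-M_A\|.
\end{equation}

\emph{Step 2: bound one bilinear form.}
Fix unit vectors $a,b$ and put $h=h_m$. Write $a^\top x_i^v=p_i+g_i$ and $b^\top x_i^l=p_i'+g_i'$. The latent parts $p_i,p_i'$ are centered and lie in $[-1,1]$, and $g_i,g_i'$ are independent standard Gaussians. Then
\[
a^\top(C_A-M_A)b=\avg_Aw-\avg_A(p+g)\,\avg_A(p'+g'),\qquad w=p'g+(p+g)g' .
\]
For $0\le\lambda\le\frac12$, condition on the latents and integrate over $g'$, then over $g$:
\[
\E e^{\lambda w}\le\E e^{\lambda p'g+\lambda^2(1+g^2)}
\le\frac{e^{\lambda^2}}{\sqrt{1-2\lambda^2}}\exp\frac{\lambda^2}{2(1-2\lambda^2)}\le e^{4\lambda^2}.
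\]
Chernoff's bound with $\lambda=\frac12\min(h,1)$ gives $\Pr(\avg_Aw>4h+2h^2)\le e^{-mh^2}$. By (F3), $\E e^{\lambda(p+g)}\le e^{\lambda^2}$ for all $\lambda$, so $\Pr(|\avg_A(p+g)|>2h)\le2e^{-mh^2}$. The same holds for $p'+g'$. Therefore
\[
\Pr\big(a^\top(C_A-M_A)b>4h+6h^2\big)\le5e^{-mh^2}.
\]

\emph{Step 3: take a union bound} over $a,b\in\cN$ and $A\in\cF$.
Since $81<e^5$ and $\binom Nm\le(eN/m)^m$, the total failure probability is at most
\[
5\cdot81^d\sum_{A\in\cF}e^{-|A|h_{|A|}^2}
\le\frac{5\delta}{8}\sum_{A\in\cF}\Big[\frac1{|\cF|}+\Big(\frac{|A|}{2eN}\Big)^{|A|}\Big]
\le\frac{5\delta}{8}\Big(1+\sum_{m\ge2}2^{-m}\Big)<\delta .
\]
Outside this event, (F2) gives $\|C_A-M_A\|\le8h_{|A|}+12h_{|A|}^2$ for all $A\in\cF$. Now apply \eqref{eq:reduce}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:loss} to $S$ and $H$. Since $\ip{T}{\Sigma_H}\le\ip{T}{\Sigma_B}$, we get $\rho\Delta(S)\le\nu_{|S|}+\nu_{\un}+\ip{T}{\Sigma_B-\Sigma_S}$. Next,
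\begin{equation}\label{eq:split}
\ip{T}{\Sigma_B-\Sigma_S}=\ip{T-\bar T}{\Sigma_B-\Sigma_S}+\ip{\bar T}{\bar\Sigma_S-\Sigma_S}+\gamma .
\end{equation}
Every $A$ satisfies $\|\bar\Sigma_A-\Sigma_A\|_*\le e(A)$. For vision+language this is the definition. For vision only it follows from the triangle inequality and
\[
\|\avg_Az^v(z^v-z^l)^\top\|_*\le\avg_A\|z^v-z^l\|\le\big(\avg_A\|z^v-z^l\|^2\big)^{1/2}=\sqrt{2\alpha_A}.
\]
Applying $\ip XY\le\|X\|\,\|Y\|_*$ to \eqref{eq:split} proves the bound. Finally, if $\ip{\bar T}{\bar\Sigma_S}\ge\ip{\bar T}{\bar\Sigma_B}$, then $\gamma\le\ip{\bar T}{\Sigma_B-\bar\Sigma_B}\le\|\bar T\|\,e(B)$.
\end{proof}

\section{Counterexamples}\label{sec:counter}

The proof is now complete, and two questions remain. \textbf{Q1:} Must the noise term depend on the candidates? \textbf{Q2:} Are the changes to the teacher term needed? In this section $\rho=1$, $d=r$, $G_v^*=G_l^*=I$ and $\bar T=T$. The mismatch term therefore vanishes, and $W_A=C_A$.

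\subsection{The Printed Bound Fails (Q1)}

\begin{proposition}\label{prop:false}
Let $d=1$, and let $z^v=z^l$ be a uniform sign in both the pool and the target. Let $N=m^2$ with $m$ even. Consider either strategy, in either of these cases:
\begin{enumerate}
\item[(a)] the teacher is exact ($\bar G_v=\bar G_l=1$), $n=N/2$, and all subsets of size at least two are candidates;
\item[(b)] the teacher is zero, ties are broken by index, $n=m$, and the candidates are the $n$-subsets.
\end{enumerate}
With probability tending to one as $m\to\infty$, $\Delta(S)\ge\log m-O(1)$, while the right side of \eqref{eq:printed} is $O(\sqrt{\log m})$. This remains true with $\epsilon^n$ in place of $\epsilon^S$.
\end{proposition}

\begin{proof}
Here $\Sigma_A=1$, $\alpha_A=0$ and $\cL(A)=-C_A$ for every $A$. In case (a), the average of $(x^v)^2+(x^l)^2$ over any $n$-subset is at most twice its average over the pool, which tends to $4$. So $C_S$ and $\epsilon^n$ are $O(1)$. In case (b), $\epsilon^n=1$ and $C_S\to1$. In both cases the right side of \eqref{eq:printed} is $O(\sqrt{\log m})$ for any $\un\ge1$.

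Let $t=\sqrt{\log(m/4\pi)}$, which is at least $1$ for large $m$. A pair $(x^v,x^l)$ lies in the square $[t,t+1]^2$ with probability at least $\frac12\cdot e^{-t^2}/(2\pi)=1/m$. The same holds for the square $[-t-1,-t]^2$. By Chebyshev's inequality, with probability at least $1-8/m$ each square contains at least $m/2$ samples. Form $A$ from $m/2$ samples of each. Then $\avg_Ax^vx^l\ge t^2$, and both $\avg_Ax^v$ and $\avg_Ax^l$ lie in $[-\frac12,\frac12]$. Hence
\[
\Delta(S)\ge C_A-C_S\ge t^2-\tfrac14-O(1).\qedhere
\]
\end{proof}

Case (a) satisfies every hypothesis of \cite{normsim}. Case (b) shows that giving the comparison subset the same budget does not help. In that case Theorem~\ref{thm:main} gives $\Delta(S)=O(\log m)$, which is the true order.

\subsection{The Teacher Term (Q2)}

Let $\cF=\{A_1,A_2\}$ consist of two disjoint blocks of size $n\to\infty$, with i.i.d.\ latents inside each block. The noise term then vanishes, and $\Delta(S)=\ip{T}{\Sigma_B-\Sigma_S}+o(1)$. The limits below hold in probability, by the law of large numbers.

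\paragraph{The term $\gamma$ cannot be dropped.}
Let $d=T=1$ and let $z^v$ be a uniform sign. Put $z^l=-z^v$ on $A_1$ and $z^l=z^v$ on $A_2$. The zero teacher, breaking ties by index, selects $A_1$. Then $\Delta(S)\to2$, while $\epsilon_{v*l}^S=\epsilon_{v*l}^B=1$. So the bound $e(S)+e(B)$ is attained.

\paragraph{The factor $\sqrt2$ is needed, even when $\gamma\le0$.}
Use the same data with the vision-only teacher $\bar G_v=\sqrt{0.6}$. By symmetry, $S=A_1$ with probability $\frac12$. On that event $\epsilon_v^S\to0.2$, $\gamma\to-0.2$ and $\alpha_S=2$. Thus $\Delta(S)\to2$, which exceeds $0.2+\sqrt{\alpha_S}$ and equals the limit of the bound in Theorem~\ref{thm:main}.

\paragraph{The misalignment of $B$ matters.}
Let $d=2$ and $T=\diag(1,0)$. Let $z^v=(s,\sqrt3\,s')/2$ for independent uniform signs $s,s'$. Put $z^l=z^v$ on $A_1$ and $z^l=(s,0)$ on $A_2$. The vision-only teacher $\bar G_v=\diag(\sqrt{1/5},\sqrt{3/7})$ has $\epsilon_v\to0$ on both blocks, and selects $A_1$ with probability $\frac12$. On that event $\alpha_S=0$, so every term on the right of \eqref{eq:printed} tends to zero. Yet $\Delta(S)\to\frac12-\frac14=\frac14$.

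\section{Conclusion and Limitation}

The corrected NormSim guarantee follows from one operator-norm estimate and one identity. It differs from the printed guarantee by a cost for the number of candidates, an error term for the comparison subset, and a factor $\sqrt2$.

When all subsets compete, our noise term never falls below a constant, so the theorem gives no vanishing bound in that setting. Proposition~\ref{prop:false} shows that none holds in general, because the best subset in hindsight can exploit the noise. These findings concern only the linear model and do not bear on the experiments in \cite{normsim}.

\appendix
\section{The Printed Rate for Small Subsets}\label{app:small}

This appendix is not needed for Theorem~\ref{thm:main}. It shows that when $\log|\cF|=O(L)$, the printed noise rate also holds for candidates of size $m$ with $L/d\le m\le dL$.

Let $u_1,\dots,u_r$ be leading right singular vectors of $G_v^*T(G_l^*)^\top$, a matrix of rank at most $r$ and nuclear norm at most one. By (F1), $\rho W_A=PC_A$ for an orthogonal projection $P$. Hence $|\rho\cL(A)|\le\max_k\|C_Au_k\|$.

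Fix $k$ and put $c_i=\ip{x_i^l-\avg_Ax^l}{u_k}$, so that $mC_Au_k=\sum_{i\in A}c_ix_i^v$. The vector $c$ is independent of the image noise. Therefore
\[
\|c\|\le\sqrt m+\|g\|,\qquad m\|C_Au_k\|\le\|c\|\,(\sqrt m+\|g'\|),
\]
for standard Gaussian vectors $g\in\R^m$ and $g'\in\R^d$. The norm of a standard Gaussian vector in $\R^q$ exceeds $\sqrt q+t$ with probability at most $e^{-t^2/2}$ \cite{blm}. Take a union bound over $k$ and $A$, with $t=O(\sqrt L)$. With probability at least $1-1/(2dn)$, every such $A$ satisfies
\[
\big|\rho\cL(A)+\ip{T}{\Sigma_A}\big|
\le1+\Big(2+\frac t{\sqrt m}\Big)\Big(1+\frac{\sqrt d+t}{\sqrt m}\Big)
=O\Big(1+\sqrt{\frac{dL}m}+\frac Lm\Big)=O\Big(\sqrt{\frac{dL}m}\Big).
\]
For larger sets use Lemma~\ref{lem:loss} with $\delta=1/(2dn)$. Since $n\ge L/d$ always holds, the proof of Theorem~\ref{thm:main} now gives the printed noise term whenever $\un\ge L/d$.

Some such condition is necessary. Take the data of Proposition~\ref{prop:false} and the zero teacher. Let $\cF=\{S,\{1,2\}\}$, where $S$ is a fixed set of $n$ other samples and wins the tie. Given that samples $1$ and $2$ have equal latents, $C_{\{1,2\}}$ is half the product of two independent standard Gaussians. So $\Delta(S)\ge L/4-O(1)$ with probability at least $n^{-1/2-o(1)}$, far above $1/n$, while the right side of \eqref{eq:printed} is $O(\sqrt L)$.

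\end{document}
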